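# One Round Is Enough: A Short Convergence Proof for Gradient Descent with Random Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with random search (GDRS) handles the inner maximization of a minimax problem by keeping the best of an incumbent and a few random candidates. Yang, Kiyavash, Song and He analyzed it on nonconvex-nonconcave objectives by pooling candidates over a growing window of iterations. We replace the window by a one-step contraction, so that the whole analysis of the search becomes one triangle inequality. This yields both of their rates, and almost sure convergence without their additional summability condition. We also show that the printed theorem needs two corrections, both consistent with its original proof: weak convexity must be assumed, and the limit in the asymptotic claim must in general be a lower limit. We give a counterexample for each, and recover the full limit under a Sard condition or for step sizes of order $1/k$.

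## 1 Introduction

Learning from aggregated data, adversarial training and robust optimization all lead to problems of the form $\min_\theta\max_\lambda\Phi(\theta,\lambda)$. When $\Phi$ is not concave in $\lambda$, gradient ascent may miss the inner maximum. GDRS, which goes back to Ermol'ev and Gaivoronskii [2], looks for that maximum by sampling. Its convergence for objectives nonconvex in $\theta$ is the main theorem of Yang et al. [1, Theorem 2].

**Why can blind sampling follow a moving maximum?** Fix a tolerance $\epsilon$, and consider the amount by which the incumbent's suboptimality exceeds $\epsilon$. A gradient step raises this excess by at most a multiple of the step size. A round of sampling never raises it, and erases it with probability bounded away from zero. The excess is therefore no larger than a constant times the step sizes, in the $\ell^2$ sense.

**What do existing analyses use?** The only proof of the rates known to us is the one in [1]. It has two parts.

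- **A window argument.** Following [2], it compares the incumbent with all candidates from the last $\Delta(k,\epsilon)$ iterations, the longest window whose step sizes sum to at most $\epsilon$. It derives a tail bound, converts it to a mean, tunes a separate tolerance $\epsilon_k$ for each iteration, and estimates the resulting series. There is also a dependence issue: in [1, (17)], the pooled candidates are evaluated at a point that they helped to determine.
- **Descent of the Moreau envelope.** This is the argument of Davis and Drusvyatskiy [3], which Jin et al. [4] extended to approximate maximization oracles.

**Our Contributions.** We remove the window argument altogether. Our proof uses one round of sampling at a time and a single tolerance. It evaluates each candidate only when it is drawn, so the dependence issue does not arise. The Moreau step is not new, and we include its short proof. Contraction-plus-drift recursions are familiar from strongly concave minimax problems [5]. Our observation is that the *excess gap* of random search obeys one without any concavity.

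Appendix A contains the complete proof. Appendices B and C concern the corrections to the statement and are not needed for it.

## 2 Minimax Optimization with Random Search

### 2.1 Problem Setting

Let $\Theta\subset\mathbb R^d$ be compact and convex, with projection $\Pi$, and let $Q$ be a distribution on a set $\Lambda$. Define the primal objective, the gap, and the success probability of one draw by
$$
\phi(\theta)=\max_{\lambda\in\Lambda}\Phi(\theta,\lambda),\qquad
g(\theta,\lambda)=\phi(\theta)-\Phi(\theta,\lambda),\qquad
q(\epsilon)=\inf_{\theta\in\Theta}Q\{\lambda:g(\theta,\lambda)\le\epsilon\}.
$$
All functions are assumed measurable.

### 2.2 The GDRS Algorithm

The inputs are a starting pair $(\theta_1,\lambda_1)\in\Theta\times\Lambda$, a sample size $m\ge1$, and deterministic step sizes $\eta_k>0$. Iteration $k\ge1$ is as follows.

1. Draw $m$ independent candidates from $Q$, independently of the past.
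2. Let $\lambda_{k+1}$ maximize $\Phi(\theta_k,\cdot)$ among these candidates and the incumbent $\lambda_k$.
3. Set $\theta_{k+1}=\Pi[\theta_k-\eta_k\nabla_\theta\Phi(\theta_k,\lambda_{k+1})]$.

We write $G_k=g(\theta_k,\lambda_{k+1})$ for the gap that remains after the $k$-th search.

## 3 Convergence Analysis

### 3.1 Assumptions and Main Result

**Assumption 1.** *There are constants $K,L,c>0$ and $\delta_q\ge0$ such that:*

*(a) each $\Phi(\cdot,\lambda)$ is differentiable, with $\|\nabla_\theta\Phi\|\le K$;*

*(b) each $\Phi(\cdot,\lambda)$ is $L$-weakly convex, that is, for all $\theta,y\in\Theta$,*
$$
\Phi(y,\lambda)\ge\Phi(\theta,\lambda)+\langle\nabla_\theta\Phi(\theta,\lambda),y-\theta\rangle-\tfrac L2\|y-\theta\|^2;
$$

*(c) $q(\epsilon)\ge c\,\epsilon^{\delta_q}$ for $0<\epsilon\le1$.*

Conditions (a) and (c) follow from Assumption 1 of [1], since $q$ is nondecreasing. Condition (b) is the inequality used in [1, (22)], and it holds whenever $\Phi$ is $L$-smooth in $\theta$. We do not need the smoothness of $\phi$ assumed in [1].

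Stationarity is measured through the Moreau envelope with $\nu=1/(2L)$:
$$
\phi_\nu(\theta)=\min_{y\in\Theta}\{\phi(y)+L\|y-\theta\|^2\}.
$$
As a maximum of $L$-weakly convex functions, $\phi$ is $L$-weakly convex. Hence the minimizer $\hat\theta$ is unique, and $\phi_\nu$ is $C^1$ with $\nabla\phi_\nu(\theta)=2L(\theta-\hat\theta)$; see [3, (1.3)]. We bound the weighted average
$$
R_T=\frac{\sum_{k=1}^T\eta_k\|\nabla\phi_\nu(\theta_k)\|^2}{\sum_{k=1}^T\eta_k}.
$$

**Theorem 1** (Convergence of GDRS). *Let Assumption 1 hold.*

*(i) If $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$, then almost surely $G_k\to0$ and $R_T\to0$. In particular, $\liminf_k\|\nabla\phi_\nu(\theta_k)\|=0$ almost surely.*

*(ii) If $\eta_k\asymp1/\sqrt k$, then for all $m\ge1$ and $T\ge2$,*
$$
\min_{k\le T}\mathbb E\|\nabla\phi_\nu(\theta_k)\|^2
=O\!\left(\Big(\frac{\log T}{m\sqrt T}\Big)^{\frac1{\delta_q+1}}+\frac{\log T}{\sqrt T}\right).\tag{1}
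$$
*If moreover $(1-q(\epsilon))^m\le\epsilon$, as is the case for $m\ge\log_{1-q(\epsilon)}\epsilon$, then*
$$
\min_{k\le T}\mathbb E\|\nabla\phi_\nu(\theta_k)\|^2=O\big(\epsilon+\log T/\sqrt T\big).\tag{2}
$$
*The implied constants do not depend on $m$, $T$ or $\epsilon$.*

The proof is in Appendix A. Bounds (1) and (2) are exactly (6) and (7) of [1]. For almost sure convergence, [1] additionally requires
$$
\sum_k(1-q(\epsilon))^{m\Delta(k,\epsilon)}<\infty\quad\text{for all }\epsilon>0.\tag{3}
$$
Part (i) does without this condition. It also shows that $\nabla\phi_\nu$ tends to zero in probability at an output drawn from $\theta_1,\dots,\theta_T$ with weights $\eta_k$.

### 3.2 Two Necessary Corrections

Theorem 1 departs from the wording of [1, Theorem 2] in two places. In each, the printed wording is false.

First, [1] does not list (b) as an assumption, but attributes it to the smoothness of $\phi$.

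**Proposition 2.** *If (b) is replaced by $L$-smoothness of $\phi$, then GDRS can remain at a nonstationary point forever, with probability one.*

Second, part (i) is printed with $\lim_k\|\nabla\phi_\nu(\theta_k)\|=0$, whereas its proof in [1, Appendix B.2] concludes with $\liminf$.

**Proposition 3.** *There is an instance satisfying Assumption 1 above, Assumption 1 of [1], the step size conditions of (i), and (3), for which $\|\nabla\phi_\nu(\theta_k)\|$ does not tend to zero in probability.*

The full limit does hold in the following two settings.

**Proposition 4** (Last iterate). *In the setting of Theorem 1(i), suppose that either*

- *the set of stationary values $\{\phi(\theta):\theta\in\Theta,\ \nabla\phi_\nu(\theta)=0\}$ has empty interior, or*
- *$\eta_k=O(1/k)$.*

*Then $\|\nabla\phi_\nu(\theta_k)\|\to0$ almost surely.*

The first alternative is the weak Sard property used in stochastic approximation [8]. Proposition 4 is proved in Appendix B, and Propositions 2 and 3 in Appendix C.

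# Appendix

## A Proof of Theorem 1

We treat the initial gap as a zeroth step, by setting $G_0=0$ and $\eta_0=g(\theta_1,\lambda_1)/(2K^2)$. Let $S_T=\sum_{k=0}^T\eta_k^2$. For a tolerance $\epsilon>0$, put
$$
Y_k=(G_k-\epsilon)_+,\qquad \rho=(1-q(\epsilon))^{m/2},\qquad
\beta=\frac{\rho}{1-\rho}\le\frac{2}{m\,q(\epsilon)}.
$$
The bound on $\beta$ holds because $\rho\le e^{-mq(\epsilon)/2}\le(1+mq(\epsilon)/2)^{-1}$.

### A.1 Two One-Step Lemmas

**Lemma 5** (Search). *In the norm $\|Z\|_T=\big(\mathbb E\sum_{k=1}^TZ_k^2\big)^{1/2}$, we have $\|Y\|_T\le2K^2\beta\sqrt{S_T}$.*

*Proof.* The incumbent takes part in the search, $g(\cdot,\lambda)$ is $2K$-Lipschitz, and a step of size $\eta$ moves $\theta$ by at most $K\eta$. Therefore
$$
G_k\le g(\theta_k,\lambda_k)\le G_{k-1}+2K^2\eta_{k-1}.
$$
In particular, $\|Y\|_T$ is finite. Let $A_k$ be the event that all $m$ candidates of iteration $k$ have gap greater than $\epsilon$ at $\theta_k$. Outside $A_k$ we have $Y_k=0$, so
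$$
Y_k\le\mathbf 1_{A_k}\,(Y_{k-1}+2K^2\eta_{k-1}).
$$
The bracket and $\theta_k$ are determined before these candidates are drawn. Given that past, $A_k$ has probability at most $\rho^2$. Hence $\mathbb EY_k^2\le\rho^2\,\mathbb E(Y_{k-1}+2K^2\eta_{k-1})^2$. Summing over $k$ and applying the triangle inequality gives
$$
\|Y\|_T\le\rho\big(\|Y\|_T+2K^2\sqrt{S_T}\big),
$$
which rearranges to the claim. ∎

**Lemma 6** (Descent, after [3, 4]). *For every $k\ge1$,*
$$
\phi_\nu(\theta_{k+1})\le\phi_\nu(\theta_k)-\tfrac14\eta_k\|\nabla\phi_\nu(\theta_k)\|^2+2L\eta_kG_k+LK^2\eta_k^2.
$$

*Proof.* Write $y=\hat\theta_k$ and $v=\nabla_\theta\Phi(\theta_k,\lambda_{k+1})$. Projection does not increase the distance to $y$, so
$$
\phi_\nu(\theta_{k+1})\le\phi(y)+L\|y-\theta_k+\eta_kv\|^2
\le\phi_\nu(\theta_k)+2L\eta_k\langle v,y-\theta_k\rangle+LK^2\eta_k^2.
$$
By (b), and then by $\phi(y)+L\|y-\theta_k\|^2\le\phi(\theta_k)$,
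$$
\langle v,y-\theta_k\rangle\le\phi(y)-\phi(\theta_k)+G_k+\tfrac L2\|y-\theta_k\|^2\le G_k-\tfrac L2\|y-\theta_k\|^2.
$$
Substitute $\|y-\theta_k\|=\|\nabla\phi_\nu(\theta_k)\|/(2L)$. ∎

Summing Lemma 6, with $D=\phi(\theta_1)-\min_\Theta\phi$, gives
$$
R_T\le\frac{4D+4LK^2S_T+8L\sum_{k=1}^T\eta_kG_k}{\sum_{k=1}^T\eta_k}.\tag{4}
$$

### A.2 Proof of (i): Almost Sure Convergence

Since $S_T$ is bounded, Lemma 5 gives $\mathbb E\sum_{k\ge1}Y_k^2<\infty$. Thus $Y_k\to0$ almost surely. Taking $\epsilon=1,\frac12,\frac13,\dots$ shows that $G_k\to0$ almost surely. As $\sum_k\eta_k=\infty$, the right side of (4) then tends to zero. ∎

### A.3 Proof of (ii): Rates of Convergence

We have $G_k\le\epsilon+Y_k$. By Cauchy–Schwarz and Lemma 5, $\mathbb E\sum_{k=1}^T\eta_kY_k\le2K^2\beta S_T$. So (4) gives
$$
\min_{k\le T}\mathbb E\|\nabla\phi_\nu(\theta_k)\|^2\le\mathbb ER_T\le8L\epsilon+\frac{4D+4LK^2(1+4\beta)S_T}{\sum_{k=1}^T\eta_k}.
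$$
For $\eta_k\asymp1/\sqrt k$, the right side is $O(\epsilon+(1+\beta)b_T)$, where $b_T=\log T/\sqrt T\le1$.

For (1), take $\epsilon=(b_T/m)^{1/(\delta_q+1)}$. Then $\beta b_T\le2b_T/(mc\,\epsilon^{\delta_q})=2\epsilon/c$.

For (2), the hypothesis says $\rho\le\sqrt\epsilon$, so $\beta\le1$ when $\epsilon\le\frac14$. For larger $\epsilon$, (2) holds because $\nabla\phi_\nu$ is bounded on $\Theta$. ∎

## B Proof of Proposition 4

We use a level-crossing argument in the style of Nurminskii [9]; see also [8]. Write $M_k=\phi_\nu(\theta_k)$, and work on the almost sure event $G_k\to0$. By Lemma 6, for each $\alpha>0$ and all large $k$,
$$
\|\nabla\phi_\nu(\theta_k)\|\ge\alpha\quad\Longrightarrow\quad M_{k+1}\le M_k-\eta_k\alpha^2/8.\tag{5}
$$

**Convergence of $M_k$ under the Sard condition.** Note that $\phi_\nu=\phi$ at stationary points. If $M_k$ does not converge, choose a level $\ell$ strictly between its lower and upper limits that is not a stationary value. By compactness, there is $\alpha>0$ with $\|\nabla\phi_\nu\|\ge\alpha$ on $\{\theta\in\Theta:|\phi_\nu(\theta)-\ell|\le\alpha\}$. For large $k$ we also have $|M_{k+1}-M_k|\le\alpha$. Together with (5), this shows that $M_k\le\ell$ implies $M_{k+1}\le\ell$, contradicting the choice of $\ell$.

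**Convergence of $M_k$ when $\eta_k=O(1/k)$.** On the block $2^j\le k<2^{j+1}$, with $j\ge1$, use the tolerance $\epsilon=j^{-2}$. By Cauchy–Schwarz and Lemma 5, this block contributes $O(j^{-2}+2^{-j/2}j^{2\delta_q})$ to $\mathbb E\sum_k\eta_kG_k$. These bounds are summable. By Lemma 6, the positive increments of the bounded sequence $M_k$ are almost surely summable, so $M_k$ converges.

**Conclusion.** Suppose $\|\nabla\phi_\nu(\theta_k)\|\ge2\alpha>0$ for infinitely many $k$. By uniform continuity, there is $\tau>0$ such that $\|\nabla\phi_\nu\|\ge\alpha$ at all points of $\Theta$ within distance $K\tau$ of these iterates. For such a $k$, let $n$ be the first index with $\eta_k+\dots+\eta_{n-1}\ge\tau$. If $k$ is large, (5) applies at $k,\dots,n-1$ and gives $M_n\le M_k-\tau\alpha^2/8$. This contradicts the convergence of $M_k$. ∎

## C The Corrections Are Necessary: Two Examples

### C.1 Proof of Proposition 2

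Take $\Theta=[-1,1]$, $\Lambda=[0,1]$, $Q$ uniform, and
$$
\Phi(\theta,\lambda)=\theta-\lambda\big(2+\sin(\theta/\lambda)\big),\qquad\Phi(\theta,0)=\theta.
$$
Then $\phi(\theta)=\theta$ is $1$-smooth and $|\partial_\theta\Phi|\le2$. Also $\lambda\le g\le3\lambda$, so $q(\epsilon)\asymp\epsilon$ as $\epsilon\to0$. Thus Assumption 1 of [1] holds.

However, $\partial_\theta\Phi(0,\lambda)=0$ for every $\lambda>0$. Started at $(0,1)$, GDRS almost surely has $\theta_k=0$ for all $k$, whatever $m$ and the step sizes are. With $L=1$ we have $\nabla\phi_\nu(0)=1$. ∎

### C.2 Proof of Proposition 3

The iterates will climb an arc of critical points and descend through noncritical ones, infinitely often. Ríos-Zertuche [7] used a Whitney-type loop in this way for the nonsmooth subgradient method. Here $\phi$ is $C^2$, and the climb is driven by the lag of the random search.

**The objective.** Whitney [6] constructed a function $W\in C^2(\mathbb R^3)$ and a compact arc $\Gamma$ such that $\nabla W=0$ on $\Gamma$ but $W$ is not constant on $\Gamma$. After adding a constant to $W$, choose $a,b\in\Gamma$ with $W(a)=-W(b)>0$.

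Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,-1]$, $\chi=-1$ on $[1,\infty)$, and $\chi'(0)<0$. Let $B$ be a closed ball containing $\Gamma$ and a point $u_0$ at distance at least $1$ from $\Gamma$. Set
$$
\phi(u,t)=W(u)\chi(t),\qquad\Theta=\operatorname{conv}\big((B\times[-1,1])\cup\{(a,-2),(b,2)\}\big).
$$
Scale $W$ so that $\phi$ is $1$-smooth on $\Theta$. For $\lambda=(x,w,s)$ in $\Lambda=\Theta\times\{w\in\mathbb R^4:\|w\|\le1\}\times[0,1]$, define
$$
\Phi(\theta,\lambda)=\phi(x)+\langle\nabla\phi(x)-w,\theta-x\rangle-\|\theta-x\|^2-\|w\|^2-s.
$$
Smoothness of $\phi$ and Young's inequality give
$$
\tfrac16\big(\|\theta-x\|^2+\|w\|^2\big)\le\phi(\theta)-\Phi(\theta,\lambda)-s\le2\big(\|\theta-x\|^2+\|w\|^2\big).\tag{6}
$$
Hence $\phi=\max_\lambda\Phi$. Conditions (a) and (b) hold with $L=2$ and some finite $K$.

**The routes.** The run consists of phases $n=1,2,\dots$.

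- An odd phase goes straight from $(a,-2)$ to $(a,1)$, along $\Gamma\times\{1\}$ to $(b,1)$, and straight to $(b,2)$.
- An even phase goes straight from $(b,2)$ to $(b,-1)$, along $\Gamma\times\{-1\}$ to $(a,-1)$, and straight to $(a,-2)$.

Along both routes, $-\nabla\phi$ either vanishes or points in the direction of travel.

Let $1/r_1>10$ be a large integer, and let $r_{n+1}=r_n^2$. Constants $C$ below depend on neither $n$ nor $r_1$. Fix a phase $n$ and write $r=r_n$.

Choose a maximal $r$-separated subset of $\Gamma$ containing $a$ and $b$. Since $\Gamma$ is connected, this subset contains a simple path from $a$ to $b$ with jumps at most $2r$. Use this path on the arc, and the grid $t\in r\mathbb Z$ on the straight pieces. This gives checkpoints $x_0,\dots,x_N$ along the route, with $N\le Cr^{-3}$. Any two checkpoints are at least $r$ apart, and consecutive ones are at most $2r$ apart. If $e_i$ is the unit vector from $x_i$ to $x_{i+1}$, then $-\nabla\phi(x_i)=\|\nabla\phi(x_i)\|e_i$.

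**The sampling distribution.** The *atoms of phase $n$* are $\mu_i=(x_i,re_i/10,r^2)$ for $0\le i<N$. Give each of them $Q$-mass $r^{11}$. Their total mass is at most $Cr^8$, so for small $r_1$ the atoms of all phases have mass at most $\frac12$.

Give the remaining mass to a background law under which $x,w,s$ are independent, $x$ and $w$ are uniform, and $\mathbb P(s\le\epsilon)=\epsilon^8$. Since $\Theta$ is a convex body in $\mathbb R^4$, (6) shows that the background probability of $\{g(\theta,\cdot)\le\epsilon\}$ has order $\epsilon^2\cdot\epsilon^2\cdot\epsilon^8$, uniformly in $\theta$. At $\theta=(u_0,0)$, every atom has gap at least $\frac16$. Thus $q(\epsilon)\asymp\epsilon^{12}$ as $\epsilon\to0$, and both versions of Assumption 1 hold.

**The step sizes.** Take $m=1$, $\theta_1=(a,-2)$ and $\lambda_1=(\theta_1,0,1)$. For each $i=0,\dots,N-1$, the phase has a *wait* followed by a *move*. We define them through a nominal trajectory.

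Wait $i$ lasts $r^{-12}$ iterations, during which the nominal trajectory stays at $x_i$. During move $i$, it takes gradient steps on $\Phi(\cdot,\mu_i)$. Since
$$
-\nabla_\theta\Phi(x_i+\tau e_i,\mu_i)=\big(\|\nabla\phi(x_i)\|+r/10+2\tau\big)e_i,
$$
steps of size $r^4$, with the last one shortened if necessary, reach $x_{i+1}$ exactly in at most $Cr^{-4}$ iterations.

Append one more step of size $r^4$ to the last move. It overshoots the vertex $x_N$ in a direction interior to the normal cone of $\Theta$ at $x_N$. Hence some ball, of radius $\sigma>0$, around the unprojected point is projected onto $x_N$.

The phase has at most $Cr^{-7}$ move iterations and $J\le Cr^{-15}$ iterations in all. In the actual run, use a step size $\zeta\in(0,r^8]$ during the waits, so small that
$$
JK\zeta(1+2r^4)^J<\min\{r/10,\sigma\}.\tag{7}
$$

Each phase contributes at most $Cr$ to $\sum_k\eta_k^2$. It contributes at least $4/K$ to $\sum_k\eta_k$, because its endpoints are at least $4$ apart. Moreover $\eta_k=O(k^{-4/15})$, so $\Delta(k,\epsilon)=\Omega(k^{4/15})$ for each fixed $\epsilon$. Thus the step size conditions and (3) hold.

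**A good event.** Let $E_n$ be the event that, during phase $n$:

- each $\mu_i$ is drawn during wait $i$; and
- every draw with $s\le10r^2$ is an atom of phase $n$ and occurs during a wait.

Atoms of earlier phases have $s\ge r>10r^2$. Atoms of later phases, together with background points with $s\le10r^2$, have mass at most $Cr^{16}$. Therefore
$$
\mathbb P(E_n^c)\le Ne^{-1/r}+Cr^{-7}r^8+Cr^{-15}r^{16}\le Cr.
$$
For small $r_1$, the event $E=\bigcap_nE_n$ has probability at least $\frac12$.

**The run on $E$.** Suppose that a phase starts exactly at $x_0$, with an incumbent having $s>10r^2$. This is true of the first phase.

A waiting step displaces $\theta$ by at most $K\zeta$. A move step with the planned atom is a $(1+2r^4)$-Lipschitz map of $\theta$. So, as long as all moves so far have used the planned atoms, the deviation from the nominal trajectory is at most the left side of (7), both before and after projection.

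We check inductively that the planned atoms are used. During wait $i$ we have $\|\theta-x_i\|\le r/10$. By (6), $\mu_i$ has gap at most $1.04r^2$, and every other atom of the phase has gap at least $1.13r^2$. Every other competitor has gap greater than $10r^2$. Thus $\mu_i$ becomes the incumbent when it is drawn, and remains so until the wait ends.

During move $i$ we have $\|\theta-x_i\|\le2.1r$, so $\mu_i$ has gap less than $10r^2$. No draw replaces it, which completes the induction within the phase. By (7), the final projection lands exactly at $x_N$. The incumbent then has $s=r_n^2>10r_{n+1}^2$, so the next phase starts as required.

Consequently, there are deterministic times $k_n$, one in each odd phase, such that $\|\theta_{k_n}-(a,0)\|\le r_n/10$ on $E$. The point $(a,0)$ is not stationary, since increasing $t$ is feasible there and $\partial_t\phi(a,0)=W(a)\chi'(0)<0$. By continuity, for all large odd $n$,
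$$
\mathbb P\Big(\|\nabla\phi_\nu(\theta_{k_n})\|\ge\tfrac12\|\nabla\phi_\nu(a,0)\|\Big)\ge\tfrac12.
$$
This rules out convergence to zero in probability. ∎
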